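\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}

\title{Dead Directions: The Fisher Rate from Fatou's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kullback--Leibler divergence and the Fisher information both measure how flat a statistical model is near a singular parameter. The central theorem of \citet{Shirodkar26} relates them: if the divergence vanishes to order $2k$ along a single degenerate direction, then the directional Fisher information and the smallest Fisher eigenvalue vanish to order $2(k-1)$. We prove this theorem, under its original hypotheses, by two applications of Fatou's lemma. The first replaces an induction on the coefficients of an exponentiated power series. The second replaces the expansions of the Fisher blocks, a Schur complement and a determinant estimate. No series is integrated term by term, and no off-diagonal Fisher entry is computed. We also treat the variant in which the Fisher matrix is averaged under the model instead of the data distribution. There the lower bounds hold unchanged, and the upper bounds hold when the integrability hypothesis is read under the model as well. An example shows that integrability under the data distribution is not enough for that variant.
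\end{abstract}

\part{Foundations}

\section{Introduction}
\label{sec:intro}

A model with more parameters than its data require can be moved in certain directions at almost no cost. Two mixture components that coincide can be pulled slightly apart, or the two weights of an unused hidden unit can be raised together, and the predictions change only at second order. The Fisher information is zero in such a direction at the starting point. It becomes positive as the parameter moves away, and the speed at which it does so records how flat the direction is.

\citet{Shirodkar26} calls these \emph{dead directions} and determines that speed. His Theorem~2, restated below as Theorem~\ref{thm:rate}, says that a divergence of size $t^{2k}$ at distance $t$ forces a directional Fisher information and a smallest Fisher eigenvalue of size $t^{2(k-1)}$. His selection rule and his readings of deep networks start from this exponent. This paper gives a simpler proof of the theorem.

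\paragraph{The upper bound.} The divergence dominates the mean of a non-negative function that behaves like half the squared log-likelihood ratio. If the ratio had a term of degree below $k$ on a set of positive probability, the divergence would be too large. Fatou's lemma makes this precise for all degrees below $k$ at once.

\paragraph{The lower bound.} Divide the score in the dead direction by $t^{k-1}$. The resulting score vector converges pointwise, and the hypotheses say that the entries of its limit are linearly independent. By Fatou's lemma again, no unit combination of its entries can have a small second moment. Undoing the division gives the eigenvalue bound.

\paragraph{Reading guide.} The proof occupies \S\ref{sec:proof} and needs only the notation of \S\ref{sec:setup}. Section~\ref{sec:background} describes the earlier proof and the origin of the tools. Section~\ref{sec:scope} concerns a second convention for the Fisher matrix and plays no part in the proof.

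\paragraph{Notation and conventions.} Unless a subscript says otherwise, $\expect$, the $L^2$ norm $\|\cdot\|$ and ``almost surely'' refer to the data distribution $p^*$. The Euclidean norm is $|\cdot|$. Limits are taken as $t \to 0$ with $t \ne 0$, and $A(t) = \Theta(B(t))$ means that $A(t)/B(t)$ eventually lies between two positive constants.

\section{Background: two routes to the rate}
\label{sec:background}

\paragraph{Series and determinants.} The proof in \citet[\S4.1]{Shirodkar26} writes the log-likelihood ratio as a power series $\sum_j a_j t^j$, exponentiates it, and integrates term by term. An induction over the partitions that contribute to each coefficient gives $a_1 = \cdots = a_{k-1} = 0$. The proof then expands the dead, mixed and non-degenerate blocks of the Fisher matrix. It computes the determinant through a Schur complement, identifies the leading coefficient as the squared norm of a projection, and divides by the remaining eigenvalues. \citet[Appendix~B.2]{ShirodkarNarayanan26} restate the result with a sketch. We know of no other proof. In a related direction, \citet{Plummer26} compares the order of the divergence along an arc with the order of expectation functionals, taking a quadratic expansion of the divergence as a hypothesis.

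\paragraph{Inference with singular information.} The second route starts from the score. \citet{Rotnitzky00} show that, when the information matrix has corank one, the first non-vanishing derivative of the log-likelihood governs the asymptotics of likelihood inference. \citet[Lemma~2.3 and Theorem~2.1]{EkvallBottai22}, extending the scalar case of \citet{Bottai03}, divide the degenerate scores by powers of the distance to the singular point and obtain a non-singular limiting covariance. The rescaling in our second step is theirs, and they too bound a smallest eigenvalue by passing to subsequences, in the proof of their Theorem~2.4. They assume that the lower derivatives vanish, and they prove convergence of the covariance from uniform moments of order above two. Diagonal scaling is also a standard way to find the orders of eigenvalues; see \citet{UsevichBarthelme24}.

\paragraph{Relationship to the present proof.} Two further ingredients are classical. Writing the divergence with the non-negative integrand $e^f - 1 - f$ is routine in singular learning theory \citep{Watanabe09}. Bounding a divergence from below by Fatou's lemma is familiar from regular models \citep{Pitman79,PolyanskiyWu25}. Our contribution is the observation that these one-sided bounds suffice for the whole theorem. The vanishing of the lower derivatives follows without expanding the divergence, and the eigenvalue rate follows without showing that the rescaled Fisher matrix converges.

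\section{Setup and notation}
\label{sec:setup}

\paragraph{The family.} Let $\{p_\theta\}$ be a family of probability densities with respect to a common measure, indexed by $\theta$ near $\theta_0 \in \reals^d$, with $p_{\theta_0} = p^*$. The family is smooth: for $p^*$-almost every $x$, the map $\theta \mapsto \log p_\theta(x)$ is smooth near $\theta_0$. As in \citet[\S\S1--3]{Shirodkar26}, the divergence and the Fisher matrix are
\[
K(\theta) = \kl(p^* \,\|\, p_\theta), \qquad
F(\theta) = \expect\bigl[\nabla \log p_\theta \, (\nabla \log p_\theta)^\top\bigr].
\]

\paragraph{The path.} Fix a unit vector $u$, put $\theta(t) = \theta_0 + tu$, and use orthonormal coordinates with $u$ as the first axis. Define the following functions of $x$:
\[
f_t = \log \frac{p_{\theta(t)}}{p^*}, \qquad
a_j = \frac{1}{j!}\,\partial_t^j f_t \Big|_{t=0}, \qquad
s_t = \nabla \log p_\theta \Big|_{\theta = \theta(t)} .
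\]
Then $f_0 = 0$, $K(\theta(t)) = -\expect[f_t]$ and $F(\theta(t)) = \expect[s_t s_t^\top]$. The first entry of the score vector $s_t = (s_{t,1}, \dots, s_{t,d})^\top$ is $\partial_t f_t$.

\begin{definition}[KL order and dead direction]
\label{def:dead}
The direction $u$ has \emph{KL order} $k$ if $K(\theta(t)) = c\,t^{2k} + O(|t|^{2k+1})$ with $c > 0$. It is \emph{dead} if $u^\top F(\theta(t))\, u \to 0$.
\end{definition}

\part{The rate theorem}

\section{Fisher rate decay}
\label{sec:rate}

The theorem has three hypotheses. The first makes $u$ the only degenerate direction. The second prevents the other parameters from imitating a move along $u$. The third controls the score along $u$ in mean square.

\begin{theorem}[Fisher rate decay; {\citealp[Theorem~2]{Shirodkar26}}]
\label{thm:rate}
Let $u$ be a dead direction of KL order $k \ge 2$, and suppose that
\begin{enumerate}\itemsep=0pt
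\item[(i)] the block $\bigl(F_{\alpha\beta}(\theta(t))\bigr)_{\alpha,\beta \ge 2}$ is positive definite at $t = 0$ and stays $\Theta(1)$;
\item[(ii)] $a_k$ lies outside the span of $s_{0,2}, \dots, s_{0,d}$ in $L^2(p^*)$;
\item[(iii)] the expansion $\partial_t f_t = \sum_{j \ge 1} j\,t^{j-1} a_j$ converges in $L^2(p^*)$, and the remainder after its leading term has norm $O(|t|^k)$.
\end{enumerate}
Then
\[
u^\top F(\theta(t))\, u = \Theta\bigl(t^{2(k-1)}\bigr), \qquad
\lambda_{\min}\bigl(F(\theta(t))\bigr) = \Theta\bigl(t^{2(k-1)}\bigr).
\]
\end{theorem}

\begin{proof}[Sketch]
Since $\lambda_{\min}(F) \le u^\top F u$, one upper bound and one lower bound are enough. Fatou's lemma applied to the divergence removes $a_1, \dots, a_{k-1}$, after which (iii) bounds $u^\top F u$ from above. Fatou's lemma applied to the rescaled score bounds $\lambda_{\min}(F)$ from below. The details are in \S\ref{sec:proof}.
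\end{proof}

\paragraph{Scope of the assumptions.} The proof uses (i) only at $t = 0$. It needs only $k$ continuous derivatives of $\log p_\theta(x)$, and no moment beyond the second. It does not use the assumption that $u$ is dead, which follows from the conclusion.

\subsection{Proof of Theorem~\ref{thm:rate}}
\label{sec:proof}

\paragraph{Upper bound.} Since $\expect[e^{f_t}] = \int_{\{p^* > 0\}} p_{\theta(t)} \le 1$,
\begin{equation}
\label{eq:kl}
\expect\left[\frac{e^{f_t} - 1 - f_t}{t^{2k}}\right] \;\le\; \frac{K(\theta(t))}{t^{2k}} \;\longrightarrow\; c .
\end{equation}
The integrand is non-negative. At a point $x$ whose first non-zero coefficient $a_j(x)$ has $j < k$, we have $f_t(x) \sim a_j(x)\,t^j$, so the integrand is asymptotic to $\tfrac12 a_j(x)^2\, t^{2j - 2k}$ and tends to $+\infty$. By Fatou's lemma these points form a null set. Thus $a_1 = \cdots = a_{k-1} = 0$ almost surely, while $a_k \ne 0$ by (ii). The leading term in (iii) is therefore $k\,t^{k-1} a_k$, and
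\begin{equation}
\label{eq:upper}
\lambda_{\min}\bigl(F(\theta(t))\bigr) \;\le\; u^\top F(\theta(t))\, u \;=\; \|\partial_t f_t\|^2 \;=\; k^2 \|a_k\|^2\, t^{2(k-1)} + O(|t|^{2k-1}).
\end{equation}

\paragraph{Lower bound.} Write $s_t = D_t h_t$ with $D_t = \diag(t^{k-1}, 1, \dots, 1)$. Since $a_1, \dots, a_{k-1}$ vanish, Taylor's theorem gives
\[
h_t \;\longrightarrow\; h := (k a_k,\ s_{0,2}, \dots, s_{0,d})^\top \qquad \text{almost surely.}
\]
By (i) and (ii), the entries of $h$ are linearly independent in $L^2(p^*)$. We claim that for some $\kappa > 0$ and all small $t \ne 0$,
\begin{equation}
\label{eq:coercive}
\expect\bigl[(v^\top h_t)^2\bigr] \;\ge\; \kappa\,|v|^2 \qquad \text{for every } v \in \reals^d .
\end{equation}
Otherwise there are $t_n \to 0$ and unit vectors $v_n$ with $\expect[(v_n^\top h_{t_n})^2] \to 0$. Along a subsequence, $v_n$ tends to a unit vector $v$. Fatou's lemma then gives $\expect[(v^\top h)^2] = 0$, which contradicts linear independence.

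For any $w \in \reals^d$ and small $t \ne 0$, taking $v = D_t w$ in \eqref{eq:coercive} yields
\begin{equation}
\label{eq:lower}
w^\top F(\theta(t))\, w \;=\; \expect\bigl[(w^\top D_t h_t)^2\bigr] \;\ge\; \kappa\,|D_t w|^2 \;\ge\; \kappa\, t^{2(k-1)} |w|^2 .
\end{equation}
Hence $\lambda_{\min}(F(\theta(t))) \ge \kappa\, t^{2(k-1)}$. Together with \eqref{eq:upper}, this proves both rates. \qed

\subsection{Worked example: a Gaussian mean map}
\label{sec:example}

Take $p_\theta = \normal\bigl((\theta_1^k + \theta_2,\ \varepsilon\,\theta_1^k),\, I_2\bigr)$ for a fixed real $\varepsilon$, with $\theta_0 = 0$ and $u = e_1$. Then $K(\theta(t)) = \tfrac12 (1 + \varepsilon^2)\,t^{2k}$, and the rescaled score is
\[
h_t = \begin{pmatrix} k\bigl(x_1 + \varepsilon x_2 - (1 + \varepsilon^2)\,t^k\bigr) \\ x_1 - t^k \end{pmatrix}
\;\longrightarrow\;
h = \begin{pmatrix} k(x_1 + \varepsilon x_2) \\ x_1 \end{pmatrix}.
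\]
For $\varepsilon \ne 0$ the entries of $h$ are linearly independent, and the theorem applies. Their correlation, which is what a Schur complement would subtract, affects only the constant $\kappa$. For $\varepsilon = 0$ the entries of $h_t$ are proportional and $\lambda_{\min}(F(\theta(t))) = 0$ for every $t$. So (ii) cannot be dropped.

\part{Scope and discussion}

\section{Applicability conditions}
\label{sec:scope}

Theorem~\ref{thm:rate} is now proved. Two matters arise in the original proof but not in the statement: the value of the leading constant, and a change of the averaging measure. We treat both, so that the two proofs can be compared in full. In this section the densities have a common support, so that $\expect[e^{f_t}] = 1$, as the original proof also assumes.

\paragraph{The leading constant.} The first relation in \eqref{eq:kl} is now an equality, and its integrand tends to $a_k^2/2$ almost surely. Whenever this limit may be taken under the expectation, for instance under an integrable majorant, we get $\|a_k\|^2 = 2c$. The coefficient in \eqref{eq:upper} is then $2ck^2$, the value that the original proof obtains by integrating term by term.

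\paragraph{Fixed and moving measures.} \citet{Shirodkar26} defines $F$ under $p^*$, as we have. His Remark~3 and \S4.1 work also with
\[
\widetilde F(t) \;=\; \expect_{p_{\theta(t)}}\bigl[s_t s_t^\top\bigr] \;=\; \expect\bigl[e^{f_t} s_t s_t^\top\bigr],
\]
and pass between the two on the ground that the density ratio $e^{f_t}$ is $1 + O(t)$. The next proposition covers that case and more. Write $r_t = \partial_t f_t - k\,t^{k-1} a_k$ for the remainder in (iii).

\begin{proposition}[The rate under the moving measure]
\label{prop:moving}
Assume the hypotheses of Theorem~\ref{thm:rate}.
\begin{enumerate}\itemsep=0pt
\item[(a)] For some $\kappa > 0$ and all small $t \ne 0$, we have $\lambda_{\min}(\widetilde F(t)) \ge \kappa\, t^{2(k-1)}$.
\item[(b)] Suppose that the bounds in (iii) also hold under the moving measure:
\begin{equation}
\label{eq:moving}
\|a_k\|_{L^2(p_{\theta(t)})} = O(1), \qquad \|r_t\|_{L^2(p_{\theta(t)})} = O(|t|^k).
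\end{equation}
Then $u^\top \widetilde F(t)\, u$ and $\lambda_{\min}(\widetilde F(t))$ are both $\Theta(t^{2(k-1)})$.
\item[(c)] Condition \eqref{eq:moving} holds if $e^{f_t}$ is uniformly bounded. It also holds if $e^{f_t}$ is bounded in $L^2(p^*)$ and (iii) holds in $L^4(p^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The vector $e^{f_t/2} h_t$ has the same almost sure limit as $h_t$. Use it in place of $h_t$ in \eqref{eq:coercive} and \eqref{eq:lower}.

(b) The triangle inequality gives $\|\partial_t f_t\|_{L^2(p_{\theta(t)})} = O(|t|^{k-1})$. Square this and combine it with (a).

(c) The first case is immediate from (iii). For the second, apply the Cauchy--Schwarz inequality $\expect[e^{f_t} g^2] \le \|e^{f_t}\|\,\|g\|_{L^4(p^*)}^2$ to $g = a_k$ and $g = r_t$.
\end{proof}

\begin{remark}[Some control under the moving measure is necessary]
\label{rem:counter}
The upper bound for $\widetilde F$ does not follow from (i)--(iii). This is so even if $f_t$ is a polynomial in $t$ whose coefficients have all moments under $p^*$, and even if $u$ is dead for $\widetilde F$ too.

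Let $d = 1$ and $\theta = t$. An observation is a triple $(N, Y, Z)$ with $\Pr(N = n) = 2^{-n}$ for $n \ge 1$ and
\[
Y \mid N \sim \normal(t^2 N^4,\, 1), \qquad
Z \mid N, Y \sim \normal(t^2 B,\, 1), \qquad
B = (N 2^N)^{1/2}\, e^{-(Y - N)^2/4} .
\]
The log-likelihood ratio is
\[
f_t = t^2\,(N^4 Y + BZ) - \tfrac12\, t^4\,(N^8 + B^2).
\]
We use the identity $\expect\bigl[e^{-(\xi + m)^2/2}\bigr] = 2^{-1/2} e^{-m^2/4}$ for a standard normal $\xi$. For $q \ge 2$ it gives
\[
\expect[B^q] \;\le\; \sum_{n \ge 1} 2^{-n} (n 2^n)^{q/2}\, e^{-n^2/4} \;<\; \infty .
\]
So both coefficients of $f_t$ have all moments, $K(t) = \tfrac12\,\expect[N^8 + B^2]\; t^4$, and (ii) and (iii) hold with $k = 2$. Hypothesis (i) is vacuous.

The score is $2t\,[N^4 (Y - t^2 N^4) + B\,(Z - t^2 B)]$. Under $p_t$ the two residuals are standard normal, the first independent of $N$ and the second independent of $(N, Y)$. Hence
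\[
\widetilde F(t) = 4t^2 \bigl(\expect[N^8] + M(t)\bigr), \qquad
M(t) = \expect_{p_t}[B^2] = \frac{1}{\sqrt2} \sum_{n \ge 1} n\, e^{-n^2 (t^2 n^3 - 1)^2/4} .
\]
The terms with $t^2 n^3 \ge 2$ total at most $\sum_n n\,e^{-n^2/4}$. The others have $n < (2/t^2)^{1/3}$ and total at most $(2/t^2)^{2/3}$. Thus $\widetilde F(t) = O(|t|^{2/3})$, and the direction is dead for $\widetilde F$. At $t = n^{-3/2}$, however, the $n$th term alone gives $M(t) \ge n/\sqrt2$. So $\widetilde F(t)/t^2$ is unbounded as $t \to 0$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{What the proof removes.} The two halves of \S\ref{sec:proof} correspond to the two halves of the original argument. Inequality \eqref{eq:kl} does the work of the exponentiated series, the count of partitions and the induction. Inequality \eqref{eq:coercive} does the work of the block expansions, the Schur complement, the projection identity and the passage from the determinant to one eigenvalue. The tools that remain are Taylor's theorem at a fixed sample point, compactness of the unit sphere and Fatou's lemma.

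\paragraph{Closing.} The theorem asserts orders of magnitude, so it can be proved without computing limits of integrals. The one upper bound it needs is supplied by hypothesis (iii) once the low coefficients are gone. Everything else is a lower bound on the integral of a non-negative function, and for that pointwise convergence is enough.

\end{document}
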